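# Nonparametric Empirical Bayes Estimation of a Distribution Function under an Arbitrary Prior on Hölder Densities: the Threshold for Non-identical Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution function is estimated from $k$ observations, under integrated squared error, with the help of past components of arbitrary sizes. The unknown prior is assumed only to be carried by a given Hölder–Zygmund ball of densities on $[0,1]$, of smoothness $\beta>0$, bounded away from zero and infinity.

An explicit index of the sample sizes is shown to determine what the past is worth. If the index tends to infinity, the Bayes risk is attained up to $o(1/k)$, uniformly in the prior. If it tends to zero and $k\to\infty$, the minimax regret is asymptotically the worst-case regret of the empirical distribution function, constant included. The critical size of a past component has order $\sqrt k$, $\sqrt k\log k$ or $k^{1/(2\beta+1)}$ according as $\beta$ is above, at or below $1/2$. For larger components we find the order of the logarithm of the number required.

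## 1. Introduction

In the nonparametric empirical Bayes problem the parameter is a probability distribution, drawn afresh from an unknown prior in each component. When the components have different sample sizes, the statistician must attain the Bayes envelope for the present size with data collected at other sizes. For a Dirichlet process prior, the law of two observations already determines the prior. For a general prior, a component of size $m$ carries information only on the moments of order at most $m$. We determine how large and how numerous the past components must then be.

Fix $\beta,L>0$ and $0<a<1<b$, and put $N=\lfloor\beta\rfloor+1$. For continuous $f$ on $[0,1]$ let

$$|f|_\beta=\sup_{0\le x<x+Ny\le1}y^{-\beta}\Big|\sum_{j=0}^N(-1)^j\binom Nj f(x+jy)\Big|.$$

The parameter space $\mathcal P$ consists of the continuous probability densities $p$ on $[0,1]$ with $a\le p\le b$ and $|p|_\beta\le L$. For non-integer $\beta$ this is ordinary Hölder smoothness. Write $F_p$ for the distribution function of $p$.

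Let $p_1,\dots,p_{n+1}$ be i.i.d. from an arbitrary Borel prior $\Pi$ on $\mathcal P$. In the $i$-th component a random sample of size $k_i$ from $p_i$ is observed. The sizes are nonrandom, and $k=k_{n+1}$. A procedure $t$ uses all the samples to estimate $F=F_{p_{n+1}}$ by a distribution function, with loss

$$\|t-F\|_W^2=\int(t(x)-F(x))^2\,dW(x),$$

where $W$ is a given probability measure on $(0,1)$. Denote its Bayes risk by $R^k(t,\Pi)$ and the Bayes envelope by $R^k(\Pi)$. The minimax regret is

$$\Delta=\inf_t\sup_\Pi\,[R^k(t,\Pi)-R^k(\Pi)].\tag{1.1}$$

Put

$$V(p)=\int F_p(1-F_p)\,dW,\qquad V^*=\sup_{p\in\mathcal P}V(p)>0.$$

The empirical distribution function $\hat F$ of the present sample has worst-case regret $V^*/k$, as degenerate priors show. Hence $0\le k\Delta\le V^*$, and any benefit from the past must appear on the scale $1/k$.

**Definition 1.1.** A sequence of procedures is *uniformly asymptotically optimal to first order* if $k\sup_\Pi[R^k(t,\Pi)-R^k(\Pi)]\to0$.

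For an integer $m\ge1$ let

$$d=k^{1/(2\beta+1)},\qquad \kappa=\max(1,k/m),$$

and define $w=w(k)$ and $\Gamma=\Gamma(k,m)$ as follows.

| | $w(k)$ | $\Gamma(k,m)$ |
|---|---|---|
| $\beta>1/2$ | $\sqrt k$ | $d\,\kappa^{(2\beta-1)/(2\beta+1)}$ |
| $\beta=1/2$ | $\sqrt k\,\log(ek)$ | $d\,\log^2(e\kappa)$ |
| $\beta<1/2$ | $d$ | $d\,\log(e\kappa)$ |

Arrange the past sizes as $k_{(1)}\ge\dots\ge k_{(n)}$ and set

$$\Lambda=\max_{1\le j\le n}\ \min\Big\{\frac{k_{(j)}}{w(k)},\ \frac{\log j}{\Gamma(k,k_{(j)})}\Big\}.\tag{1.2}$$

**Theorem 1.2.** For every $\delta>0$ there are positive constants $c_*,C_*$, depending only on $\delta,\beta,L,a,b,W$, such that for all $n,k,k_1,\dots,k_n$:

(i) if $\Lambda\ge C_*$, then $k\Delta\le\delta$;

(ii) if $\Lambda\le c_*$ and $k\ge C_*$, then $k\Delta\ge V^*-\delta$.

Thus Definition 1.1 can be met when $\Lambda\to\infty$. When $\Lambda\to0$ and $k\to\infty$, it is asymptotically minimax to discard the past. In particular, components of size $o(w)$ do not help in the worst case, however many there are.

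For example, suppose that $\beta>1/2$ and all past sizes equal $m$. As $k\to\infty$, we have $k\Delta\to0$ or $k\Delta\to V^*$ according as $k$ is of smaller or larger order than

$$\min\big\{m^2,\ \ m^{1-1/(2\beta)}(\log n)^{1+1/(2\beta)},\ \ (\log n)^{2\beta+1}\big\}.\tag{1.3}$$

The theorem locates the transition up to constant factors in $\Lambda$. The procedure in (i) uses the constants defining $\mathcal P$, and we do not claim that it is computationally efficient.

Korwar and Hollander (1976) and Zehnwirth (1981) treated this estimation problem for a Dirichlet process prior and identical components. Jung (1993) allowed unequal sizes $2\le k_i\le K$, under a fourth moment condition. Our result complements these, since the Dirichlet process is not carried by $\mathcal P$. Varying sizes in discrete exponential families were studied by O'Bryan (1976).

For arbitrary priors, the moment obstruction appears in the binomial example of Robbins (1956). Johns (1957) avoided it by using one more observation in the past components than in the present one. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtained the Wasserstein rates $1/m$ and $(m\log n)^{-1/2}$ for a binomial prior, in respective ranges of $m$. These are one-dimensional counterparts of the first two terms of (1.3). Polyanskiy and Wu (2021) give sharp regret bounds for normal and Poisson components. Chen, Deb and Ignatiadis (2026) bound the regret of normal-theory methods applied to the means of non-normal samples of unequal sizes. We know of no earlier determination of the threshold (1.2).

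Section 2 proves (i), given a suitable estimate of risk. Section 3 constructs that estimate, and Section 4 proves (ii).

Throughout, $c$ and $C$ are positive constants that may depend on $\beta,L,a,b,W$ and on accuracy parameters already fixed. They never depend on the sample sizes or the prior. We use $kd^{-2\beta}=d$ and $1\le d\le\min(w,\Gamma)$, together with three standard facts about $p\in\mathcal P$ (DeVore and Lorentz, 1993; Edmunds and Triebel, 1996).

- **(F1)** On an interval of length $y$, $p$ is uniformly within $Cy^\beta$ of a polynomial of degree less than $N$ (Whitney's theorem).
- **(F2)** $|p(x)-p(y)|\le C|x-y|^\gamma$, where $\gamma=\min(\beta,3/4)$ (Marchaud's inequality).
- **(F3)** For $0<\eta\le1$, $\mathcal P$ contains an $\eta$-net for the supremum norm with at most $\exp(C\eta^{-1/\beta})$ members.

## 2. Asymptotic optimality of $\{H_{n+1}\}$

The following property will be established in Theorem 3.5.

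**(E)** For every $\varepsilon>0$ there is $C$ such that, if $m\ge Cw(k)$ and $g:[0,1]^k\to[-1,1]$ is measurable, some real statistic $\tilde g$ of $m$ observations satisfies

$$|E_p\tilde g-E_pg|\le\varepsilon,\qquad E_p\tilde g^2\le e^{C\Gamma(k,m)}\qquad\text{for all }p\in\mathcal P.$$

Call a rule *simple* if it uses only the present sample. We shall use (E) to estimate the risks of finitely many simple rules, and select the one with least estimated risk.

Fix $0<\varepsilon<1$, and put $B=2/\sqrt\varepsilon$ and $M=(B+2)^4/\varepsilon$. For a simple rule $t$, let $t^B(x)$ be the median of the three numbers $t(x)$ and $\hat F(x)\pm B/\sqrt k$. This is again a distribution function. Let $\hat F'$ be the empirical distribution function of $k$ further observations, and define

$$g_t=\min\{M,\ k\|t^B-\hat F'\|_W^2\},\qquad A(t,\Pi)=kR^k(t^B,\Pi)+\int V\,d\Pi.$$

Thus $g_t$ is a bounded function of $2k$ observations from one component.

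**Lemma 2.1.** With $Z=\sqrt k(\hat F-F_p)$ we have $EZ(x)^4\le1$ and, pointwise,

$$\sqrt k\,|t^B-F_p|\le B+|Z|,\qquad k(t^B-F_p)^2\le k(t-F_p)^2+4Z^21_{\{|Z|>B\}}.\tag{2.1}$$

Consequently,

$$kR^k(t^B,\Pi)\le kR^k(t,\Pi)+\varepsilon,\qquad |E_\Pi g_t-A(t,\Pi)|\le\varepsilon.\tag{2.2}$$

**Proof.** The moment bound is the binomial one, and the first part of (2.1) is immediate. If $|Z(x)|\le B$, passing from $t$ to $t^B$ cannot increase the error at $x$. Otherwise $B+|Z|\le2|Z|$. This proves (2.1). The first part of (2.2) follows from $4EZ^21_{\{|Z|>B\}}\le4/B^2$.

The variable $Y=k\|t^B-\hat F'\|_W^2$ has mean $A(t,\Pi)$. By the inequalities of Jensen and Minkowski, $EY^2\le(B+2)^4$. Truncation at $M$ therefore changes its mean by at most $\varepsilon$. ∎

Let $\mu_\Pi=\int p^{\otimes2k}\,d\Pi(p)$. The next proof is a random covering argument in the manner of Wyner (1975).

**Lemma 2.2.** There is a finite set $\mathcal G$ of priors, with $\log|\mathcal G|\le e^{Cd}$, such that every $\Pi$ has some $\Pi'\in\mathcal G$ with $\|\mu_\Pi-\mu_{\Pi'}\|_1\le\varepsilon/M$.

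**Proof.** Put $\eta=\varepsilon/M$. Let $Q$ be the average of $q^{\otimes2k}$ as $q$ ranges over the $d^{-\beta}$-net of (F3). Keeping only the member nearest to $p$ gives

$$\int\frac{(p^{\otimes2k})^2}{Q}\le e^{Cd}(1+d^{-2\beta}/a)^{2k}\le e^{C'd}.$$

Draw $q_1,\dots,q_S$ independently from $\Pi$, where $S=\lceil4e^{C'd}/\eta^2\rceil$. By the Cauchy–Schwarz inequality,

$$E\Big\|\frac1S\sum_sq_s^{\otimes2k}-\mu_\Pi\Big\|_1^2\le\frac1S\int\frac{\operatorname{Var}(q_1^{\otimes2k})}{Q}\le\frac{\eta^2}4.$$

Fix a realization with error at most $\eta/2$. Moving each $q_s$ to an $\eta/(4k)$-net adds at most $\eta/2$. We may therefore take for $\mathcal G$ the uniform priors on lists of $S$ members of this net. Then $\log|\mathcal G|\le CS(4k/\eta)^{1/\beta}\le e^{C''d}$. ∎

We now define the procedure. Suppose that $\Lambda$ is large. Let $j$ attain the maximum in (1.2), and put $m=k_{(j)}$. Write $t_{\Pi'}$ for the Bayes rule of $\Pi'$.

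For each $\Pi'\in\mathcal G$ apply (E), with size $2k$ and accuracy $\varepsilon/M$, to $g_{t_{\Pi'}}/M$, and multiply the result by $M$. Doubling $k$ changes $w$ and $\Gamma$ by bounded factors. We thus obtain a statistic of $m$ observations with bias at most $\varepsilon$ and second moment at most $e^{C\Gamma}$. Truncate it to $[-T,T]$, where $T=e^{C\Gamma}/\varepsilon$. Let $\bar g(\Pi')$ be its average over the $j$ largest past components, using $m$ observations from each. Define

$$H_{n+1}=t_{\hat\Pi}^B,\qquad\text{where }\hat\Pi\text{ minimizes }\bar g\text{ over }\mathcal G.\tag{2.3}$$

**Theorem 2.3.** There is $C_*$ such that $\Lambda\ge C_*$ implies

$$k\sup_\Pi\,[R^k(H_{n+1},\Pi)-R^k(\Pi)]\le16\varepsilon.$$

**Proof.** Truncation at $T$ adds a bias of at most $\varepsilon$. By Hoeffding's maximal inequality,

$$E\max_{\mathcal G}|\bar g-E\bar g|\le T\sqrt{2\log(2|\mathcal G|)/j}.$$

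This is at most $\varepsilon$ for large $C_*$, because $\log j\ge C_*\Gamma$ and $\Gamma\ge d$. With (2.2) we get

$$E\max_{\Pi'\in\mathcal G}|\bar g(\Pi')-A(t_{\Pi'},\Pi)|\le4\varepsilon.$$

Since $\hat\Pi$ is independent of the present component,

$$kR^k(H_{n+1},\Pi)+\int V\,d\Pi\le\min_{\Pi'\in\mathcal G}A(t_{\Pi'},\Pi)+8\varepsilon.$$

Take $\Pi'$ from Lemma 2.2. By (2.2), $|A(t,\Pi)-A(t,\Pi')|\le3\varepsilon$ for every simple $t$. The Bayes property and (2.2) now give

$$\begin{aligned}A(t_{\Pi'},\Pi)&\le A(t_{\Pi'},\Pi')+3\varepsilon\le A(t_\Pi,\Pi')+4\varepsilon\\&\le A(t_\Pi,\Pi)+7\varepsilon\le kR^k(\Pi)+\int V\,d\Pi+8\varepsilon.\end{aligned}$$

Combining the last two displays proves the theorem. ∎

Taking $\varepsilon\le\delta/16$ proves Theorem 1.2(i), subject to (E).

## 3. The estimate based on a smaller component

If $m\ge k$, property (E) holds with $\tilde g=g$. We therefore assume $Cw\le m\le k$. By increasing $C$ we may assume that $k$ is large.

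The plan is to approximate $p\mapsto E_pg$ by a polynomial functional

$$G(f)=\sum_{l=0}^m\int A_l\,f^{\otimes l},$$

whose kernels $A_l$ are bounded, symmetric and possibly complex. Let $\hat G$ be the sum of the U-statistics with these kernels, based on $m$ observations. Define symmetric kernels $A_{l,p}$ by $G(p+f)=\sum_l\int A_{l,p}f^{\otimes l}$.

**Lemma 3.1.** For $p\in\mathcal P$ we have $E_p\hat G=G(p)$ and

$$E_p|\hat G|^2\le\sum_l l!\,(eb/m)^l\,\|A_{l,p}\|_2^2.\tag{3.1}$$

Suppose that $G(f)=Q((\langle e_r,f\rangle)_r)$, with $Q$ a polynomial and the $e_r$ real and orthonormal in $L^2[0,1]$. Then the right side equals $E|Q((\langle e_r,p\rangle+\zeta_r)_r)|^2$, where the $\zeta_r$ are independent circular complex normal variables with $E|\zeta_r|^2=eb/m$.

**Proof.** Let $P$ have density $p$. Writing $\delta_{X_i}=P+(\delta_{X_i}-P)$ gives Hoeffding's decomposition

$$\hat G=\sum_l\binom ml^{-1}\sum_{|S|=l}\int A_{l,p}\,d\prod_{i\in S}(\delta_{X_i}-P).$$

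The integrals for different $S$ are orthogonal, and each has second moment at most $b^l\|A_{l,p}\|_2^2$. Since $m!/(m-l)!\ge(m/e)^l$, (3.1) follows.

For the last assertion, expand $Q$ about $(\langle e_r,p\rangle)_r$. The symmetric kernels of distinct monomials are orthogonal, and the one with multi-index $\alpha$ has squared norm $\alpha!/|\alpha|!$. The variables $\zeta^\alpha$ are also orthogonal, with $E|\zeta^\alpha|^2=\alpha!\,(eb/m)^{|\alpha|}$. ∎

Choose $D=2^J$ with $d^{\beta/\gamma}\le D<2d^{\beta/\gamma}$. Then $D\le2k^{1-c}$, and $D<2d$ when $\beta\le1/2$. Let $\mathcal H\subset L^2[0,1]$ be the space of real step functions on $D$ equal cells. Let $\bar p$ be the projection of $p$ on $\mathcal H$, and put $h=p-\bar p$. By (F2), $\|h\|_\infty\le Cd^{-\beta}$. With $c_0=a/2$,

$$p=(1-c_0)\,p^{(1)}+c_0\,p^{(2)},\qquad p^{(1)}=\frac{\bar p-c_0}{1-c_0},\qquad p^{(2)}=1+\frac h{c_0}.\tag{3.2}$$

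For large $k$ both $p^{(1)}$ and $p^{(2)}$ are densities, and $a/2\le p^{(1)}\le2b$.

We first replace a sample from $p^{(1)}$ by a normal vector. The equivalence theory of Nussbaum (1996) and Brown et al. (2004) leads to a mean $\sqrt p$. We need a mean that is linear in $p$, and can afford a constant factor in the sample size. The repair of a signed kernel used below is a device also employed by Lou, Bresler and Pananjady (2024).

**Lemma 3.2.** Let $\xi$ be standard normal in $\mathcal H$, and let $Y=\bar p+K^{-1/2}\xi$, where $K=C_1k$ and $C_1$ is a large constant. There is a Markov kernel, free of $p$, that turns $Y$ into a vector whose law is within $o(1)$ of $(p^{(1)})^{\otimes k}$ in total variation, uniformly on $\mathcal P$ as $k\to\infty$.

**Proof.** Put $\lambda=2k/D$. The values of $\lambda(Y-c_0)/(1-c_0)$ on the cells are independent. A typical one is $\omega\sim N(\mu,s)$, where $\mu\in[a\lambda/2,\,2b\lambda]$ is the value of $\lambda p^{(1)}$ on the cell, and

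$$s=\vartheta\lambda,\qquad\vartheta=\frac2{C_1(1-c_0)^2}\le1.$$

Define $\pi_y(\omega)$ by

$$\sum_{y\ge0}\pi_y(\omega)z^y=\exp\{(z-1)\omega-s(z-1)^2/2\}.$$

Cauchy's inequality on $|z|=2$ gives $|\pi_y(\omega)|\le2^{-y}e^{3|\omega|+9s/2}$. Setting $z=1$ shows that $\sum_y\pi_y=1$. Taking expectations shows that $E\pi_y(\omega)=e^{-\mu}\mu^y/y!$.

In terms of Hermite polynomials,

$$\pi_y(\omega)=e^{-\omega-s/2}\,\frac{s^{y/2}}{y!}\,He_y\Big(\frac{\omega+s}{\sqrt s}\Big).$$

The zeros of $He_y$ are at most $2\sqrt y$. Hence $\pi_y(\omega)\ge0$ whenever $\omega\ge a\lambda/4$ and $y\le y_0=a^2\lambda/(64\vartheta)$. Also $\Pr(\omega<a\lambda/4)\le e^{-2y_0}$. The negative mass $\nu(\omega)=\sum_y\pi_y(\omega)^-$ therefore satisfies, by the Cauchy–Schwarz inequality,

$$E\nu\le2E\big[e^{3|\omega|+9s/2}(2^{-y_0}+1_{\{\omega<a\lambda/4\}})\big]\le Ce^{(6b+14)\lambda}2^{-y_0}\le Ce^{-\lambda},$$

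provided $C_1$ is large.

The probability vector $\pi^+/(1+\nu)$ is within $2\nu$ of $\pi$ in $\ell^1$. Draw a count from it for each cell, and place that many points uniformly in the cell. Up to an error $CDe^{-\lambda}=o(1)$, the result is a Poisson process with intensity $2kp^{(1)}$. With probability tending to one it has at least $k$ points. Order them at random and keep the first $k$. ∎

Let $\varphi_p$ be the density of $Y$, and let $\ell_p=(p^{(2)})^{\otimes k}$. By (3.2), a sample from $p$ can be formed by mixing independent samples from $p^{(1)}$ and $p^{(2)}$. So Lemma 3.2 provides a measurable $g_1$, free of $p$ and with $|g_1|\le1$, such that

$$E_pg=\iint g_1(y,z)\,\varphi_p(y)\,\ell_p(z)\,dy\,dz+o(1),\tag{3.3}$$

uniformly in $p$ and $g$. We treat the two factors separately.

The following quantities will also appear in the lower bound. For $m\le k$ put

$$w_r=\sqrt k\,2^{r(1/2-\beta)}=d\,(2^r/d)^{1/2-\beta},\qquad\rho_r=\frac{k2^r}{mw_r}=\kappa\,(2^r/d)^{1/2+\beta}.\tag{3.4}$$

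When $\beta>1/2$ they satisfy

$$w_r=\Gamma\,\rho_r^{-(2\beta-1)/(2\beta+1)}.\tag{3.5}$$

We approximate the square root of $\varphi_p$, so that the error can be measured in $L^2$. This is suggested by the use of amplitudes in the polynomial method of Beals et al. (2001).

**Lemma 3.3.** Let $0<\eta<1$. If $Cw\le m\le k$, there is a statistic $\hat\Phi$ of $m$ observations, with values in the complex space $L^2(\mathcal H,dy)$, such that

$$\|E_p\hat\Phi-\sqrt{\varphi_p}\|_2\le\eta,\qquad E_p\|\hat\Phi\|_2^2\le e^{C\Gamma}\qquad(p\in\mathcal P).$$

**Proof.** Take Fourier transforms, divide by the transform of the square root of the centred normal density, and rescale. This gives a unitary map, free of $p$, from $L^2(\mathcal H,dy)$ onto $L^2$ of the law of $\xi$. It sends $\sqrt{\varphi_p}$ to

$$\xi\mapsto\exp\{i\sqrt K\langle\xi,p\rangle/2\}.\tag{3.6}$$

We work in the latter space.

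For $0\le r\le J$ let $\mathcal H_r$ be the projection on $\mathcal H$ of the piecewise polynomials of degree less than $N$ on $2^r$ equal intervals. These spaces increase to $\mathcal H_J=\mathcal H$. Put $\mathcal H_{-1}=\{0\}$, and let $\xi_r$ be the component of $\xi$ in $\mathcal H_r\ominus\mathcal H_{r-1}$. This subspace has dimension at most $N2^r$. By (F1), the component of $p$ in it has norm at most $C2^{-r\beta}$.

By Chebyshev's inequality for chi-square variables, the event

$$\Omega=\{\|\xi_r\|_2\le C2^{r/2}\text{ for all }r\}$$

has probability at least $1-\eta^2/4$ when $C$ is large. On $\Omega$, for a constant $C_2\ge1$ and all $p\in\mathcal P$,

$$|\sqrt K\langle\xi_r,p\rangle/2|\le s_r:=C_2w_r+\log k.$$

Let $T_r$ be the Taylor polynomial of $e^{iz}$ of degree $l_r=\lceil16s_r\rceil$. For $|z|\le2s_r$ its error is at most $\sum_{j>l_r}(2es_r/j)^j\le e^{-l_r}\le1/k$. Define

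$$G_\xi(f)=1_\Omega(\xi)\prod_{r=0}^JT_r\big(\sqrt K\langle\xi_r,f\rangle/2\big).$$

On $\Omega$, $G_\xi(p)$ differs from (3.6) by at most $(1+1/k)^{J+1}-1\le\eta/2$. The $L^2$ error is thus at most $\eta$. The degree of $G_\xi$ is at most $C\sum_{r\le J}w_r+C\log^2k\le Cw$. So we may take for $\hat\Phi$ the function $\xi\mapsto\hat G_\xi$.

To bound its second moment, we first show that for real $|x|\le s_r$ and complex $y$,

$$|T_r(x+y)|\le2(1+|y|/s_r)^{2l_r}.\tag{3.7}$$

If $|y|\le s_r$, the left side is at most $e^{|y|}+1\le2(1+|y|/s_r)^{2s_r}$. If $|y|>s_r$, it is at most $e^{s_r}(1+|y|/s_r)^{l_r}\le(1+|y|/s_r)^{l_r+2s_r}$. This proves (3.7).

By Lemma 3.1 and (3.7), for $\xi\in\Omega$,

$$E_p|\hat G_\xi|^2\le\prod_r4E(1+\tau_r|\zeta|/s_r)^{68s_r},\qquad\tau_r^2\le Ck2^r/m,$$

where $|\zeta|^2$ is exponential with mean one. The inequality of arithmetic and geometric means gives

$$1+\tau|\zeta|/s\le(1+34\tau^2/s)\exp\{|\zeta|^2/(136s)\}.$$

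Hence the $r$-th factor is at most $8(1+34\tau_r^2/s_r)^{68s_r}$, and

$$\log E_p|\hat G_\xi|^2\le C\sum_{r\le J}w_r\log(1+\rho_r)+C\log^3k.$$

The last term is at most $Cd$. The sum is at most $C\Gamma$ in each of the three cases.

- If $\beta<1/2$, then $\rho_r\le2\kappa$ and $\sum_rw_r\le Cd$.
- If $\beta=1/2$, then $w_r=d$ and $\rho_r=\kappa2^r/d\le2\kappa$. The terms with $\rho_r\le1$ sum to at most $2d$. There are at most $C\log(e\kappa)$ others, each at most $Cd\log(e\kappa)$.
- If $\beta>1/2$, use (3.5). The $\rho_r$ form a geometric progression of ratio $2^{\beta+1/2}$, along which the sum of $\rho^{-(2\beta-1)/(2\beta+1)}\log(1+\rho)$ is bounded by a constant.

Integration over $\xi$ finishes the proof. ∎

**Lemma 3.4.** Let $0<\eta<1$ and $Cw\le m\le k$. There are functions $\ell_p^*$, with $\|\ell_p^*-\ell_p\|_1\le\eta$, having the following property. To each bounded measurable $f:[0,1]^k\to\mathbb C$ corresponds a statistic $U_f$ of $m$ observations, linear in $f$, with

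$$E_pU_f=\int f\,\ell_p^*,\qquad E_p|U_f|^2\le\|f\|_\infty^2\,e^{C\Gamma}\qquad(p\in\mathcal P).$$

**Proof.** The expansion $\ell_p(z)=\sum_S\prod_{i\in S}(h(z_i)/c_0)$, over $S\subset\{1,\dots,k\}$, is orthogonal in $L^2[0,1]^k$. Let $\ell_p^*$ consist of the terms with $|S|\le s=\lceil C_3d\rceil$. Since $k\|h\|_2^2\le Cd$,

$$\|\ell_p-\ell_p^*\|_2^2\le\sum_{l>s}(Cd)^l/l!\le\eta^2$$

for large $C_3$.

Obtain $f_S$ from $f$ by integrating out the variables outside $S$ and projecting on $\mathcal H^\perp$ in each variable of $S$. The $f_S$ are bounded. They are mutually orthogonal projections of $f$, because $\mathcal H$ contains the constants. Regard each as a function of $|S|$ variables, and let $A_l$ be the symmetrization of $c_0^{-l}\sum_{|S|=l}f_S$. Then

$$\int f\,\ell_p^*=\sum_{l\le s}G_l(p),\qquad G_l(p)=\int A_l\,p^{\otimes l},\qquad\|A_l\|_2^2\le c_0^{-2l}\binom kl\|f\|_\infty^2.$$

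As $s\le m$, we can put $U_f=\sum_{l\le s}\hat G_l$.

Integrating any variable of $A_l$ against $p$ is the same as integrating it against $h$. Thus the $j$-th kernel in the expansion of $G_l$ about $p$ has norm at most $\binom lj\|A_l\|_2\|h\|_2^{l-j}$. By (3.1) and $\binom ljj!\le l^j$,

$$E_p|\hat G_l|^2\le\|A_l\|_2^2\Big(\frac{ebl}m+\|h\|_2^2\Big)^l\le\|f\|_\infty^2\frac{(Cs\kappa)^l}{l!}\le\|f\|_\infty^2(Ce\kappa)^s.$$

Summing gives $E_p|U_f|^2\le\|f\|_\infty^2\exp\{Cd\log(e\kappa)\}$. Finally, $d\log(e\kappa)\le C\Gamma$. ∎

**Theorem 3.5.** Property (E) holds.

**Proof.** Take three disjoint groups of $\lfloor m/3\rfloor$ observations. This changes $\Gamma$ by a bounded factor. From the first two groups compute copies $\hat\Phi_1,\hat\Phi_2$ of the statistic in Lemma 3.3, and put

$$f(z)=\int g_1(y,z)\,\hat\Phi_1(y)\,\overline{\hat\Phi_2(y)}\,dy.$$

From the third group compute $\tilde g=\operatorname{Re}U_f$. Since $\|f\|_\infty\le\|\hat\Phi_1\|_2\|\hat\Phi_2\|_2$, independence gives $E_p\tilde g^2\le e^{C\Gamma}$. It also gives

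$$E_p\tilde g=\iint g_1(y,z)\,|E_p\hat\Phi(y)|^2\,\ell_p^*(z)\,dy\,dz.$$

Now $\|\,|E_p\hat\Phi|^2-\varphi_p\|_1\le3\eta$ and $\|\ell_p^*-\ell_p\|_1\le\eta$. By (3.3) the bias is at most $7\eta+o(1)$. This is below $\varepsilon$ for small $\eta$ and large $k$. ∎

## 4. The lower bound for the regret

We construct priors under which the fine structure of the density encodes a perturbation of order $k^{-1/2}$. A statistician who knows the prior can read the code from $k$ observations. The past components reveal almost nothing about its meaning.

Fix $0<\varepsilon<V^*$.

**Lemma 4.1.** There exist

- $p_0\in\mathcal P$ with $a<p_0<b$ and $|p_0|_\beta<L$,
- an integer $q\ge2$ and polynomials $g_u$, $u\in\mathbb Z_q$, with $\int_0^1g_u=0$,
- a number $\eta>0$,

with the following property. For all large $k$ and all densities $p$ with $\|p-p_0\|_\infty\le\eta$, the prior $p+g_u/\sqrt k$, with $u$ uniform, has Bayes risk at least $(V^*-\varepsilon)/k$.

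**Proof.** This is the usual local minimax argument. Mix a near maximizer of $V$ with a little of the uniform density to obtain $p_0$ with $V(p_0)>V^*-\varepsilon$.

Choose polynomials $e_1,e_2,\dots$ forming an orthonormal basis of the functions of integral zero in $L^2(dx/p_0)$. Put $E_i(x)=\int_0^xe_i$. Parseval's identity, applied to $p_0(1_{[0,x]}-F_{p_0}(x))$, gives $\sum_iE_i^2=F_{p_0}(1-F_{p_0})$. So $\sum_{i\le s}\|E_i\|_W^2>V^*-\varepsilon$ for some $s$.

Consider estimating $E_\theta=\sum_{i\le s}\theta_iE_i$ from one $N(\theta,I_s)$ observation. With $\phi$ the standard normal density, a prior $\nu$ has Bayes risk

$$\int\frac{\iint\|E_\theta-E_{\theta'}\|_W^2\,\phi(y-\theta)\phi(y-\theta')\,d\nu(\theta)\,d\nu(\theta')}{2\int\phi(y-\theta)\,d\nu(\theta)}\,dy.$$

For a sufficiently diffuse normal prior this exceeds $V^*-\varepsilon$. By weak approximation and Fatou's lemma, the same holds for the uniform prior on some finite list $(\theta^u)_{u\in\mathbb Z_q}$. Put $g_u=\sum_i\theta_i^ue_i$.

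Let $p^{[k]}$ be any densities converging uniformly to $p_0$. Let $\ell_u$ be the likelihood ratio of $p^{[k]}+g_u/\sqrt k$ to $p^{[k]}$ for $k$ observations. By Taylor's formula and the central limit theorem, under $p^{[k]}$ the vector $(\ell_u)$ converges in law to the vector of likelihood ratios of the normal experiment. Moreover, $k$ times the Bayes risk is the expectation of

$$\frac{\sum_{u,u'}\ell_u\ell_{u'}\|E_{\theta^u}-E_{\theta^{u'}}\|_W^2}{2q\sum_u\ell_u}.$$

This function of $(\ell_u)$ is continuous and nonnegative, so the lower limit of its expectation exceeds $V^*-\varepsilon$. Since the sequence $p^{[k]}$ was arbitrary, a suitable $\eta$ exists. ∎

Take a compactly supported orthonormal wavelet of class $C^N$ (Daubechies, 1992). At each level $r\ge r_0$, with $r_0$ a constant, select $d_r=2^{r-1}$ of the wavelets supported in $[0,1]$. Collect them in a vector $\psi_r$. They have integral zero. Define the cube

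$$\mathcal C_r=\big[-\alpha2^{-r(\beta+1/2)},\ \alpha2^{-r(\beta+1/2)}\big]^{d_r}.$$

If $\theta_r\in\mathcal C_r$, then $f_r=\theta_r\cdot\psi_r$ satisfies $\|f_r\|_\infty\le C\alpha2^{-r\beta}$. Its $N$-th difference with step $y$ is at most $C\alpha2^{-r\beta}\min\{1,(2^ry)^N\}$. Thus every finite sum $f=\sum_rf_r$ has $\|f\|_\infty+|f|_\beta\le C\alpha$. Fix $\alpha\le1$ so small that $\|f\|_\infty\le\eta$ and, for large $k$, $p_0+f+g_u/\sqrt k\in\mathcal P$.

Priors with matching moments are a familiar tool (Lepski, Nemirovski and Spokoiny, 1999). We need $q$ of them, with well separated supports.

**Lemma 4.2.** Given $A\ge1$, there are $c_2,c_3\in(0,1)$ such that the following holds whenever $r\ge r_0$ and $2^r\le c_2d$. The cube $\mathcal C_r$ contains a set $S_r$ of at least $e^{d_r}$ points at mutual distances at least $A\sqrt{d_r/k}$. There are probability measures $\lambda_{r,v}$, $v\in\mathbb Z_q$, on disjoint subsets of $S_r$, which agree on all polynomials of degree at most $c_3w_r$.

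**Proof.** Let $S_r$ be a maximal set with the stated separation. The unit ball of $\mathbb R^{d_r}$ has volume at most $(2\pi e/d_r)^{d_r/2}$. Comparing volumes gives

$$|S_r|\ge\Big(\frac{\alpha w_r}{5Ad_r}\Big)^{d_r}.$$

Put $c_3=\alpha/(10eqA)$. Since $w_r/d_r=2(d/2^r)^{\beta+1/2}$, we can choose $c_2$ so that $c_3w_r\ge d_r$. Then $|S_r|\ge e^{d_r}$. The number $Q$ of monomials of degree at most $c_3w_r$ in $d_r$ variables satisfies

$$Q\le(2ec_3w_r/d_r)^{d_r}\le|S_r|/q.$$

By the theorem of Tverberg (1966), any $(q-1)Q+1$ or more points of $\mathbb R^{Q-1}$ can be partitioned into $q$ sets whose convex hulls have a common point. Apply this to the vectors of nonconstant monomials evaluated on $S_r$. The $q$ representations of the common point are the required measures. ∎

In this section let $J$ be the largest integer with $2^J\le c_2d$, and take $k$ large enough that $J>r_0$. Call a point $\tau\in S_J$ a *type*. For $\theta=(\theta_r)\in\prod_{r_0\le r<J}S_r$ put

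$$p_{\tau,\theta,u}=p_0+\tau\cdot\psi_J+\sum_{r_0\le r<J}\theta_r\cdot\psi_r+g_u/\sqrt k.\tag{4.1}$$

For $v\in\mathbb Z_q$ define a law $\lambda_v$ of $\theta$ as follows. Choose $(v_r)$ uniformly subject to $\sum_rv_r=v$ in $\mathbb Z_q$, and then draw the $\theta_r$ independently from $\lambda_{r,v_r}$. The $\lambda_v$ have disjoint supports. Adding the labels makes the matched degrees add, as in XOR lemmas for polynomial approximation (Sherstov, 2012). This produces the logarithm in $w$ at $\beta=1/2$.

**Lemma 4.3.** For large $A$, the pair $(\tau,\theta)$ can be recovered from $k$ observations of $p_{\tau,\theta,u}$ with error probability at most $C/A^4$. The rule does not use $u$, and $C$ does not depend on $A$.

**Proof.** At each level $r_0\le r\le J$, choose the point of $S_r$ nearest to $k^{-1}\sum_i\psi_r(X_i)-\int\psi_rp_0$. The bias of this vector has norm at most $\|g_u\|_2/\sqrt k$.

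Its random part $\bar Y$ is an average of independent centred vectors with covariance at most $bI$ and squared norm at most $Cd_r$. Since $d_r\le k$,

$$E|\bar Y|^2\le\frac{bd_r}k,\qquad\operatorname{Var}|\bar Y|^2\le\frac{Cd_r^2}{k^3}+\frac{2b^2d_r}{k^2}\le\frac{Cd_r}{k^2}.$$

For large $A$, an error at level $r$ requires $|\bar Y|^2\ge A^2d_r/(16k)$. By Chebyshev's inequality this has probability at most $C/(A^4d_r)$. Sum over $r$. ∎

With $B=2/\sqrt\varepsilon$, fix $A$ so that this error probability is at most $\varepsilon^2/(B+1)^4$.

**Lemma 4.4.** There are $c_4,c_5,c_6>0$ such that, for large $k$ and all $\tau,u$, the densities $\mu_v=\int p_{\tau,\theta,u}^{\otimes m}\,d\lambda_v(\theta)$ coincide if $m\le c_4w$, and satisfy

$$\|\mu_v-\mu_{v'}\|_1\le2q\,e^{-c_6\Gamma(k,m)}\qquad\text{if }c_4w<m\le c_5k.$$

**Proof.** Let $\chi=e^{2\pi i/q}$ and $\sigma_{r,j}=q^{-1}\sum_v\chi^{jv}\lambda_{r,v}$. Fourier inversion on $\mathbb Z_q$ gives

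$$\lambda_v=\sum_{j\in\mathbb Z_q}\chi^{-jv}\bigotimes_r\sigma_{r,j}.$$

The term $j=0$ is free of $v$. Fix $j\ne0$ and write $\sigma_r=\sigma_{r,j}$. This measure has total variation at most one and annihilates polynomials of degree at most $c_3w_r$. It suffices to bound

$$I_m=\Big\|\int p_{\tau,\theta,u}^{\otimes m}\,d\bigotimes_r\sigma_r\Big\|_1.$$

The integrand has degree at most $m$ in $\theta$. If $m\le c_3\sum_{r_0\le r<J}w_r$, every monomial has degree at most $c_3w_r$ in some $\theta_r$, and $I_m=0$. Since $\sum_{r_0\le r<J}w_r\ge cw$, the first assertion follows.

For the second, put $C_4=(e/(ac_3))^2$. Let $\mathcal I$ be the set of levels $r_0\le r<J$ with $\rho_r\ge C_4$. Fix $\theta_r$ for $r\notin\mathcal I$. Let $p_*\ge a$ be the density (4.1) with the levels in $\mathcal I$ omitted. For complex $z=(z_r)_{r\in\mathcal I}$ define

$$U(z)=\int\Big(p_*+\sum_{r\in\mathcal I}z_rf_r\Big)^{\otimes m}d\bigotimes_{r\in\mathcal I}\sigma_r,\qquad f_r=\theta_r\cdot\psi_r.$$

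The $f_r$ are orthogonal, have integral zero, and satisfy $m\|f_r\|_2^2\le m2^{-2r\beta}=w_r/\rho_r$. For complex $f$ of integral zero, $\|p_*+f\|_1^2\le1+\int|f|^2/p_*$. Therefore

$$\|U(z)\|_1\le\exp\Big\{\sum_{r\in\mathcal I}\frac{|z_r|^2w_r}{2a\rho_r}\Big\}.$$

The polynomial $U$ is divisible by $\prod_rz_r^{\lfloor c_3w_r\rfloor+1}$. Apply the maximum principle to the quotient on the polydisc $|z_r|^2\le ac_3\rho_r$, which contains $(1,\dots,1)$. Integrating over the remaining levels then gives

$$I_m\le\prod_{r\in\mathcal I}\Big(\frac e{ac_3\rho_r}\Big)^{c_3w_r/2}\le\exp\Big\{-\frac{c_3}4\sum_{r\in\mathcal I}w_r\log\rho_r\Big\}.$$

It remains to show that the last sum is at least $c\Gamma$. By (3.4), $\rho_{J-1}\ge c\kappa$. Choose $c_5\le1/2$ so that $m\le c_5k$ implies $\rho_{J-1}\ge C_4\sqrt\kappa$.

- If $\beta<1/2$, the level $J-1$ alone contributes at least $cd\log(e\kappa)$.
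- If $\beta=1/2$, at least $\min\{J-r_0,\frac14\log_2\kappa\}\ge c\log(e\kappa)$ levels have $\rho_r\ge C_4\kappa^{1/4}$. Each contributes at least $\frac14d\log(e\kappa)$.
- If $\beta>1/2$, take the least $r\in\mathcal I$. If $r>r_0$, then $\rho_r\le2^{\beta+1/2}C_4$, and $w_r\ge c\Gamma$ by (3.5). If $r=r_0$, then $w_r\ge c\sqrt k$, while $\Gamma\le C\sqrt k$ because $m>c_4\sqrt k$. ∎

**Theorem 4.5.** There is $c_*>0$ such that, for all sufficiently large $k$, $\Lambda\le c_*$ implies $k\Delta\ge V^*-4\varepsilon$.

**Proof.** For $z=(z_\tau)\in\mathbb Z_q^{S_J}$ define a prior $\Pi_z$ on $\mathcal P$ as follows. Choose $\tau$ and $u$ independently and uniformly, draw $\theta$ from $\lambda_{u+z_\tau}$, and form $p_{\tau,\theta,u}$.

*The Bayes envelope.* If $z$ is known, $(\tau,\theta)$ determines $u$, because the $\lambda_v$ have disjoint supports. By Lemma 4.3, some simple rule $t$ equals the true distribution function except with probability $\varepsilon^2/(B+1)^4$. Apply the second inequality of (2.1) on the event of success. On its complement apply the first, with the Cauchy–Schwarz inequality. This gives

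$$kR^k(\Pi_z)\le kR^k(t^B,\Pi_z)\le2\varepsilon\qquad\text{for all }z.\tag{4.2}$$

*The large components.* Call a past component large if its size exceeds $c_5k$, and small otherwise. Let $n_0$ be the number of large ones. Suppose $n_0\ge1$. Since $w=o(k)$, the condition $\Lambda\le c_*$ forces

$$\log n_0\le c_*\Gamma(k,k_{(n_0)})\le c_*Cd.$$

On the other hand, $\log|S_J|\ge d_J>c_2d/4$. For small $c_*$ we conclude that

$$n_0/|S_J|=o(1).\tag{4.3}$$

Here and below, $o(1)$ refers to $k\to\infty$ and is uniform over all past sizes with $\Lambda\le c_*$.

*The small components.* Require also $c_*\le\min(c_4,c_6/4)$. Consider a small component of rank $j$. If $k_{(j)}\le c_4w$, its sample has the same law under $\Pi_z$ and $\Pi_0$. Otherwise $\log j\le c_*\Gamma(k,k_{(j)})$. By Lemma 4.4, the $L^1$ distance between the two laws is then at most

$$2q\,e^{-c_6\Gamma(k,k_{(j)})}\le2q\,e^{-c_6d/2}j^{-2}.$$

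Summing over $j$, the joint laws of all the small samples under $\Pi_z$ and $\Pi_0$ differ by $o(1)$, uniformly in $z$.

*The risk of a procedure.* Let $t$ be any procedure, and draw $z$ uniformly. Disclose the triples $(\tau,\theta,u)$ of the large components and the pair $(\tau,\theta)$ of the present component. Only $q$ candidates remain for the present distribution function. Project $t$ in $L^2(W)$ on their convex hull. This does not increase the loss, and afterwards $k$ times the loss is bounded by a constant.

We may therefore replace the small samples by samples generated under $\Pi_0$, independently of everything else. The replacement changes $k$ times the risk by $o(1)$.

In the modified experiment, condition on the present type $\tau$, all past samples, and the disclosed past parameters. By (4.3), with probability $1-o(1)$ no large component has type $\tau$. In that case $z_\tau$ and $u$ are still independent and uniform. Hence $u+z_\tau$, and with it $\theta$, is independent of $u$.

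Thus $u$ remains uniform after conditioning on $\theta$ as well. The present sample comes from $p+g_u/\sqrt k$, where $p$ is now known and $\|p-p_0\|_\infty\le\eta$. Lemma 4.1 gives

$$k\,E_zR^k(t,\Pi_z)\ge V^*-\varepsilon-o(1).$$

Subtracting (4.2), we find some $z$ for which $k$ times the regret of $t$ is at least $V^*-3\varepsilon-o(1)$. The bound is uniform in $t$. ∎

Taking $\varepsilon\le\delta/4$ proves Theorem 1.2(ii).
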